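# THE OPTIMAL RATE OF NEIGHBORHOOD-BASED FULL-STEP INTERIOR-POINT METHODS FOR SYMMETRIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best rate that a feasible full-step interior-point method can guarantee by keeping its iterates in prescribed neighborhoods. The linear equation defining the step and the neighborhoods are arbitrary, except that they do not depend on the problem data. On every symmetric cone of rank $r\ge2$ the optimal reduction factor of the duality gap per iteration is $\gamma^2$, where $0<\gamma<1$ and $\gamma+1/\gamma=1+\sqrt{r/(r-1)}$. From a well-centered start, a Nesterov-Todd step with Darvay's right-hand side attains this factor, and no method in the class can guarantee to save more than two iterations over it. The lower bound concerns neighborhood guarantees, not runs on a single problem. If scaling points are available, the same factor is attained on every pointed hyperbolicity cone of degree $r$.

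**Key words.** symmetric optimization, interior-point method, full Nesterov-Todd step, optimal rate, hyperbolicity cone

**AMS subject classifications.** 17C99, 90C25, 90C51, 90C60

## 1. Introduction.

Full-step methods are the simplest IPMs (Interior-Point Methods): each iteration solves one linear system and adds its solution to the iterates. Gu, Zangiabadi and Roos [6] used Jordan algebras to analyze such methods, with NT-steps (Nesterov-Todd), on any symmetric cone of rank $r$. Their feasible method reduces the duality gap from $g$ to $\varepsilon$ in $\sqrt{2r}\log(g/\varepsilon)$ iterations. They closed by proposing other search directions and other proximity measures. Many variants have been analyzed since, with bounds of the form $C\sqrt r\log(g/\varepsilon)$. We ask whether there is a best one.

For $r\ge2$ we show that there is. We present a method that, from a well-centered feasible start, multiplies the gap by exactly $\gamma^2$ in every iteration, where
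$$\gamma+\frac1\gamma=1+\sqrt{\frac r{r-1}},\qquad 0<\gamma<1.$$
It needs at most $\lceil\sqrt{r/2}\,\log(g/\varepsilon)\rceil$ iterations, half the number in [6]. We then allow the linearized complementarity condition to be any linear equation that determines the step uniquely, and the neighborhoods to be any sets. Both may change with the iteration, but neither may depend on the problem data. We prove that no such method can guarantee to save more than two iterations, for any $\varepsilon$. This limits what can be proved by showing that each step maps one neighborhood into the next, as in [3, 6, 19, 20]. It does not produce a single problem on which all methods are slow.

The ingredients of our method are known. The direction is due to Darvay [3] for LO (Linear Optimization), and was extended to symmetric cones by Wang and Bai [19]; both obtain $C=2$. The circular neighborhood comes from the cone affine scaling method of Sturm and Zhang [17], see also [2], whose directions are combinations of the same two vectors as ours. For the classical direction, the quadratic convergence estimate of [6] was sharpened by Wang, Kong, Tao and Lesaja [20], following the LO analysis in [16]. We show that no refinement of this kind, with a constant barrier update, can bring $C$ below $1/(\sqrt5-1)\approx0.809$ as $r\to\infty$, whereas the optimum is $1/\sqrt2\approx0.707$.

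The work closest in spirit is that of Hildebrand [8], who finds the optimal length of the Newton step for self-concordant functions by an exact worst-case analysis. There the direction and the proximity measure are fixed. Lower bounds such as [1, 18] use fixed instances and methods that stay near the central path, and do not identify an optimal rate.

In Section 2 we collect what we need about symmetric cones. Section 3 presents the method and Section 4 the lower bound. In Section 5 we extend the method to hyperbolicity cones, assuming that scaling points can be computed. Section 6 lists some open questions.

## 2. Analysis on symmetric cones.

**2.1. Euclidean Jordan algebras.** The facts in this subsection can be found in [4]. Let $\mathcal J$ be a Euclidean Jordan algebra with identity $e$, rank $r\ge2$ and dimension $n$, and let $\mathcal K$ be its cone of squares. We use the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and its norm $\|\cdot\|$. The cone $\mathcal K$ is self-dual.

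Every $x\in\mathcal J$ can be written as $\sum_i\lambda_i(x)c_i$ for some Jordan frame $c_1,\dots,c_r$. The primitive idempotents $c_i$ belong to $\mathcal K$, are orthonormal, have trace 1, and sum to $e$.

For $u\in\operatorname{int}\mathcal K$ the quadratic representation $P(u)$ is self-adjoint and maps $\mathcal K$ onto itself. Moreover $P(u)e=u^2$, $P(u)^{-1}=P(u^{-1})$, $P(u)^{1/2}=P(u^{1/2})$, and for invertible $x$,
$$(P(u)x)^{-1}=P(u)^{-1}x^{-1}.$$
Finally, $\det(P(u)x)=\det(u)^2\det(x)$ for all $x$.

**2.2. NT-scaling.**

**Proposition 2.1** (cf. [5, 12]). *For $x,s\in\operatorname{int}\mathcal K$ there is a unique $w\in\operatorname{int}\mathcal K$, the scaling point, with $x=P(w)s$.*

We put
$$v=v(x,s):=P(w)^{-1/2}x=P(w)^{1/2}s.$$
Unlike [6], we do not divide by the square root of a barrier parameter. Note that $\|v\|^2=\langle x,s\rangle$ and $\operatorname{tr}(v)=\langle s,w\rangle$. Parts (i) and (ii) of the next lemma are standard, cf. [6, Subsection 2.3.2].

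**Lemma 2.2.** *Let $x,s,u\in\operatorname{int}\mathcal K$.*

*(i) The eigenvalues of $v(x,s)$ do not change when $(x,s)$ is replaced by $(P(u)^{-1}x,P(u)s)$.*

*(ii) If $x=\sum x_ic_i$ and $s=\sum s_ic_i$ for one Jordan frame, these eigenvalues are $\sqrt{x_is_i}$.*

*(iii) For every primitive idempotent $c$ one has $\lambda_{\min}(v)^2\le\langle x,c\rangle\langle s,c\rangle$.*

*Proof.* The polynomial $\lambda\mapsto\det(x)\det(s-\lambda x^{-1})$ is unchanged by the replacement in (i). Taking $u=w^{1/2}$ shows that it equals $\det(v^2-\lambda e)$. This gives (i) and (ii).

Let $\omega=\lambda_{\min}(v)^2$. Then $v-\omega v^{-1}\in\mathcal K$, and applying $P(w)^{-1/2}$ yields $s-\omega x^{-1}\in\mathcal K$. Hence $\langle s,c\rangle\ge\omega\langle x^{-1},c\rangle$. The inner products of $c$ with a Jordan frame of $x$ are nonnegative and sum to 1. So the Cauchy-Schwarz inequality gives $\langle x,c\rangle\langle x^{-1},c\rangle\ge1$, and (iii) follows. □

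**2.3. Inequalities.** Throughout the paper,
$$z:=1+\sqrt{\frac r{r-1}},\qquad \gamma+\frac1\gamma=z\quad(0<\gamma<1),\qquad \eta:=\frac{\gamma^2}{1-\gamma}.\tag{2.1}$$
From $(z-1)^2=r/(r-1)$ we get
$$(r-1)z(z-2)=1.\tag{2.2}$$
Since $z=(1+\gamma^2)/\gamma$ and $z-2=(1-\gamma)^2/\gamma$, this can also be written as
$$\eta=(r-1)(1-\gamma)(1+\gamma^2).\tag{2.3}$$

**Lemma 2.3.** *(i) $\log\gamma^{-2}\ge\sqrt{2/r}$, and the ratio of the two sides tends to 1 as $r\to\infty$.*

*(ii) $1-(1+\eta)/r\ge\gamma^3$.*

*Proof.* We have $z=2\cosh\log(1/\gamma)$. The binomial series gives $z-2\ge\frac1{2r}+\frac3{8r^2}$ and $z-2\sim\frac1{2r}$. Also $2\cosh u-2\le u^2+u^4$ for $|u|\le1$. Taking $u=1/\sqrt{2r}$ gives $2\cosh u\le z$, and (i) follows.

By (2.3), $r-1-\eta=(r-1)\gamma(1-\gamma+\gamma^2)$. Since
$$\frac{r-1}r=\frac1{(z-1)^2}=\frac{\gamma^2}{(1-\gamma+\gamma^2)^2},$$
the left-hand side of (ii) equals $\gamma^3/(1-\gamma+\gamma^2)$, which is at least $\gamma^3$. □

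The next inequality is the core of the lower bound.

**Lemma 2.4.** *For all real $a_1,\dots,a_r$ and $v_1,\dots,v_r$,*
$$\sum_ja_j^2+\eta\sum_j(a_j-v_j)^2-(1+\eta)\min_ia_i^2\ \ge\ \gamma^2\Big(\sum_jv_j^2-(1+\eta)v_1^2\Big).$$

*Proof.* Put $\pi_1=1+\eta\gamma^2/(1+\gamma^2)$ and $\pi_j=1-\gamma$ for $j\ge2$. These numbers are positive, and by (2.3) their sum is $1+\eta$. Hence the left-hand side is at least $\sum_jR_j$, where
$$R_j=(1-\pi_j)a_j^2+\eta(a_j-v_j)^2.$$
Completing squares, we find
$$R_1=-\gamma^2\eta v_1^2+\frac{\eta}{1+\gamma^2}\big(a_1-(1+\gamma^2)v_1\big)^2,$$
$$R_j=\gamma^2v_j^2+\frac{\gamma}{1-\gamma}(a_j-\gamma v_j)^2,\qquad j\ge2.$$
Dropping the last term of each $R_j$ leaves the right-hand side. □

## 3. A full NT-step feasible IPM.

**3.1. The symmetric optimization problem.** Fix $m$ with $1\le m\le n-1$. By a *problem* we mean a pair
$$\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\tag{CP}$$
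$$\max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\},\tag{CD}$$
where $A:\mathcal J\to\mathbb R^m$ has rank $m$. We suppress $y$, which is determined by $s$. The duality gap of a feasible pair $(x,s)$ is $\langle x,s\rangle$. Displacements preserve the linear constraints if and only if
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0.\tag{3.1}$$
In that case $\langle\Delta x,\Delta s\rangle=0$.

**3.2. The search direction.** At a strictly feasible pair $(x,s)$ with scaling point $w$, we complete (3.1) by
$$\Delta x+P(w)\Delta s=2(tw-x),\qquad t:=\frac{(1+\gamma^2)\|v\|^2}{2\operatorname{tr}(v)}.\tag{3.2}$$
In terms of the scaled displacements
$$d_x:=P(w)^{-1/2}\Delta x,\qquad d_s:=P(w)^{1/2}\Delta s,\tag{3.3}$$
this reads $d_x+d_s=2(te-v)$. It is Darvay's direction for the barrier parameter $t^2$.

By (3.1), $d_x$ and $d_s$ are the components of $2(te-v)$ in two complementary orthogonal subspaces, so they are uniquely determined. The new iterates are $x^+=x+\Delta x$ and $s^+=s+\Delta s$.

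**3.3. Proximity measure.** We use
$$\sigma(x,s):=\min_{\alpha\in\mathbb R}\|e-\alpha v\|=\sqrt{r-\frac{\operatorname{tr}(v)^2}{\|v\|^2}}.$$
It vanishes exactly on the central path. The threshold $\tau>0$ is given by
$$\tau^2:=r-\frac{1+(r-1)z^2}{4}=\frac{r-\sqrt{r(r-1)}}2>\frac14.\tag{3.4}$$

**3.4. The algorithm.**

> **Algorithm 3.1.** A full NT-step feasible IPM
>
> **Input:** accuracy $\varepsilon>0$; a strictly feasible pair $(x^0,s^0)$ with $\sigma(x^0,s^0)\le\tau$.
>
> **begin**
> &emsp; $x:=x^0$; $s:=s^0$;
> &emsp; **while** $\langle x,s\rangle>\varepsilon$
> &emsp;&emsp; solve (3.1)–(3.2);
> &emsp;&emsp; $(x,s):=(x+\Delta x,\ s+\Delta s)$;
> &emsp; **endwhile**
> **end**

**3.5. Analysis of the step.** Put $q=(d_x-d_s)/2$. Then
$$v+d_x=te+q,\qquad v+d_s=te-q.\tag{3.5}$$

**Lemma 3.1.** *One has $\langle x^+,s^+\rangle=rt^2-\|q\|^2=\gamma^2\langle x,s\rangle$. If $\sigma(x,s)\le\tau$, then $\|q\|^2=t^2(1-\xi^2)$ for some $\xi\in[1/z,1]$.*

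*Proof.* Since $d_x$ and $d_s$ are orthogonal, $\|q\|=\|te-v\|$. By (3.5) and the choice of $t$,
$$\langle x^+,s^+\rangle=rt^2-\|q\|^2=2t\operatorname{tr}(v)-\|v\|^2=\gamma^2\|v\|^2.$$
Dividing by $t^2$ and using (3.4), we obtain
$$r-\frac{\|q\|^2}{t^2}=\frac{4\operatorname{tr}(v)^2}{z^2\|v\|^2}=\frac{4(r-\sigma(x,s)^2)}{z^2}\ge r-1+\frac1{z^2}.$$
This proves the second statement. □

**Lemma 3.2.** *Let $\sigma(x,s)\le\tau$. Then $(x^+,s^+)$ is strictly feasible, and $v^+=v(x^+,s^+)$ satisfies*
$$\operatorname{tr}(v^+)\ge t(r-1+\xi).$$

*Proof.* Since $\|q\|<t$, both elements in (3.5) belong to $\operatorname{int}\mathcal K$, and hence so do $x^+$ and $s^+$.

The two elements share a Jordan frame. By Lemma 2.2, the eigenvalues of $v^+$ are $t\sqrt{1-u_i}$, where the numbers $u_i=\lambda_i(q)^2/t^2$ sum to $1-\xi^2$. The function $1-\sqrt{1-u}$ is convex and vanishes at 0, so it is superadditive. Therefore $\sum_i(1-\sqrt{1-u_i})\le1-\xi$. □

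**Lemma 3.3.** *If $\sigma(x,s)\le\tau$, then $\sigma(x^+,s^+)\le\tau$.*

*Proof.* By Lemma 3.1, $\|v^+\|^2=t^2(r-1+\xi^2)$. Hence Lemma 3.2 gives
$$\frac{\operatorname{tr}(v^+)}{\|v^+\|}\ge\frac{r-1+\xi}{\sqrt{r-1+\xi^2}}.$$
The derivative of the right-hand side has the sign of $1-\xi$, so its minimum over $[1/z,1]$ is attained at $1/z$. By (2.2) we have $(r-1)z^2+1=2((r-1)z+1)$. Thus the minimum equals
$$\frac{(r-1)z+1}{\sqrt{(r-1)z^2+1}}=\frac{\sqrt{(r-1)z^2+1}}2=\sqrt{r-\tau^2}.\qquad\square$$

**3.6. Iteration bound.** Lemmas 3.1–3.3 and Lemma 2.3(i) give the following result.

**Theorem 3.4.** *Let $(x^0,s^0)$ be strictly feasible, with $\sigma(x^0,s^0)\le\tau$ and $g=\langle x^0,s^0\rangle>\varepsilon$. Then the iterates of Algorithm 3.1 are strictly feasible and satisfy $\sigma(x^k,s^k)\le\tau$ and $\langle x^k,s^k\rangle=\gamma^{2k}g$. The number of iterations is*
$$\left\lceil\frac{\log(g/\varepsilon)}{\log\gamma^{-2}}\right\rceil\le\left\lceil\sqrt{\frac r2}\,\log\frac g\varepsilon\right\rceil.$$

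For $r=2,10,100$ the factor $\gamma^2$ is about $0.282$, $0.629$, $0.868$, against $0.500$, $0.776$, $0.929$ in [6].

The starting condition in [6] is $\delta\le1/2$, where $\delta=\frac12\|\bar v-\bar v^{-1}\|$ and $\bar v=v/\sqrt\mu$. One centering step then gives $\delta\le1/4$ [6, Corollary 3.6]. Since $\sigma\le\|e-\bar v\|\le2\delta$, the resulting pair is a valid input for Algorithm 3.1.

## 4. A lower bound for full-step IPMs.

**4.1. Definition.** We complete (3.1) by an arbitrary equation
$$G\Delta x+H\Delta s=h,\tag{4.1}$$
where $G,H:\mathcal J\to\mathcal J$ are linear and $h\in\mathcal J$. We call the equation *regular* if (3.1) and (4.1) have a unique solution for every $A$ of rank $m$. That solution is called the *step*.

**Definition 4.1** (Full-step method). A full-step method consists of nonempty sets
$$\mathcal N_k\subseteq\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K,\qquad k\ge0,$$
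called neighborhoods, and a regular equation for each $k$ and each $(x,s)\in\mathcal N_k$. It is required that $(x+\Delta x,s+\Delta s)\in\mathcal N_{k+1}$ for every problem for which $(x,s)$ is feasible. The gap *guaranteed* after $k$ iterations is
$$g_k:=\sup\{\langle x,s\rangle:(x,s)\in\mathcal N_k\}.$$

No continuity, invariance or closeness to the central path is assumed. The definition allows all directions of the Monteiro-Zhang family wherever they are well defined, any right-hand side, centering steps, and step lengths that depend on $k$, $x$ and $s$.

It also covers methods that carry further variables, such as a barrier parameter, provided that a step from any admissible state leads to an admissible state for every problem. One lets $\mathcal N_k$ consist of the pairs that occur in an admissible state at iteration $k$, and picks one such state for each pair.

Some restriction on the use of the data is unavoidable, since otherwise $h$ could encode a nearly optimal solution.

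Algorithm 3.1 is a full-step method, with
$$\mathcal N_k=\{(x,s):\sigma(x,s)\le\tau,\ \langle x,s\rangle=\gamma^{2k}g\}.$$

**4.2. The possible steps.** Fix $x,s\in\operatorname{int}\mathcal K$ and a regular equation. We use (3.3) only as a change of variables, and put
$$p=\tfrac12(d_x+d_s),\qquad q=\tfrac12(d_x-d_s).$$
Then $\langle\Delta x,\Delta s\rangle=\|p\|^2-\|q\|^2$, and the scaled new pair is $(v+p+q,\ v+p-q)$.

Let $\mathcal A$ be the set of $(p,q)$ that satisfy (4.1). We call $(p,q)$ *possible* if it is the step for some problem for which $(x,s)$ is feasible.

**Lemma 4.2.** *Every $(p,q)\in\mathcal A$ with $\|p\|=\|q\|$ is possible. Moreover, there is a linear map $M$, with $\|Mu\|<\|u\|$ for $u\ne0$, such that one of the following holds.*

*(I) $\mathcal A=\{(p^0+Mq,\,q):q\in\mathcal J\}$ for some $p^0$. For every unit vector $u$ there are $\beta_-\le0\le\beta_+$ such that both choices $q=\beta_\pm u$ give possible steps.*

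*(II) $\mathcal A=\{(p,\,q^0+Mp):p\in\mathcal J\}$ for some $q^0$. For every unit vector $u$ there is $\beta\ge0$ such that $p=\beta u$ gives a possible step.*

*Proof.* Let $\Delta x$ and $\Delta s$ be orthogonal. Since $1\le m\le n-1$, some $m$-dimensional subspace contains $\Delta s$ and is orthogonal to $\Delta x$. Take it as the row space of $A$, and put $b=Ax$ and $c=s$. Then $(x,s)$ is feasible and (3.1) holds. This proves the first statement.

The set $\mathcal A$ is a translate of a subspace $\mathcal V$ of dimension at least $n$. Suppose a nonzero element of $\mathcal V$ had $\|p\|=\|q\|$. The construction above would give an $A$ for which the homogeneous system has a nonzero solution, contradicting regularity. So the quadratic form $\|p\|^2-\|q\|^2$ is definite on $\mathcal V$.

If it is negative definite, the map $(p,q)\mapsto q$ is injective on $\mathcal V$, hence bijective. This gives the description of $\mathcal A$ in (I). The function
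$$\beta\mapsto\|p^0+\beta Mu\|^2-\beta^2$$
is nonnegative at 0 and tends to $-\infty$ in both directions. Its zeros are the required $\beta_\pm$. If the form is positive definite, exchanging $p$ and $q$ gives (II). □

**4.3. A potential function.** Define
$$\Phi(x,s):=\langle x,s\rangle-(1+\eta)\lambda_{\min}(v)^2.$$
Since $\lambda_{\min}(v)^2\le\langle x,s\rangle/r$, Lemma 2.3(ii) implies
$$\gamma^3\langle x,s\rangle\le\Phi(x,s)\le\langle x,s\rangle.\tag{4.2}$$

**Lemma 4.3.** *Suppose that every possible step leads to a pair in $\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$. Then some possible step satisfies*
$$\Phi(x^+,s^+)\ge\gamma^2\Phi(x,s).$$

*Proof.* Write $v=\sum_jv_jc_j$, with $v_1$ the smallest eigenvalue. Consider a possible step and put $a=v+p$. By Lemma 2.2(i) and (iii), for every index $i$,
$$\Phi(x^+,s^+)\ge\|a\|^2-\|q\|^2-(1+\eta)\big(\langle a,c_i\rangle^2-\langle q,c_i\rangle^2\big).\tag{4.3}$$

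In case (II), take a possible step with $p=\beta c_2$ and $\beta\ge0$. Then $\|q\|=\beta$ and $\langle a,c_1\rangle=v_1$. So (4.3) with $i=1$ gives
$$\Phi(x^+,s^+)\ge\|v\|^2+2\beta v_2-(1+\eta)v_1^2\ge\Phi(x,s).$$
This suffices, because $\Phi(x,s)>0$.

In case (I), put $a^0=v+p^0$ and $a_j=\langle a^0,c_j\rangle$. Choose $i$ such that $a_i^2$ is minimal, and define
$$\Psi(a):=\|a\|^2+\eta\|a-v\|^2-(1+\eta)\langle a,c_i\rangle^2.$$
The quadratic part of $\Psi$ is $(1+\eta)(\|a\|^2-\langle a,c_i\rangle^2)\ge0$. Hence $\Psi$ is convex.

Consider the two possible steps with $q=\beta_\pm c_i$. They have $a=a^\pm:=a^0+\beta_\pm Mc_i$ and
$$\langle q,c_i\rangle^2=\|q\|^2=\|a^\pm-v\|^2.$$
Therefore the right-hand side of (4.3) equals $\Psi(a^\pm)$. Since $a^0$ lies on the segment from $a^-$ to $a^+$, one of the two steps satisfies $\Phi(x^+,s^+)\ge\Psi(a^0)$.

Finally, the $c_j$ are orthonormal, so Lemma 2.4 yields
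$$\Psi(a^0)\ge\sum_ja_j^2+\eta\sum_j(a_j-v_j)^2-(1+\eta)a_i^2\ge\gamma^2\Phi(x,s).\qquad\square$$

**4.4. Iteration bound.** We can now state the main result.

**Theorem 4.4.** *Consider any full-step method, in the sense of Definition 4.1, on a symmetric cone of rank $r\ge2$. For every $(x^0,s^0)\in\mathcal N_0$ and every $k$,*
$$g_k\ge\gamma^{2k+3}\langle x^0,s^0\rangle.$$
*Suppose in addition that $\sigma(x^0,s^0)\le\tau$, and that Algorithm 3.1 takes $N$ iterations from $(x^0,s^0)$ to reach accuracy $\varepsilon$. Then $g_k\le\varepsilon$ implies $k\ge N-2$.*

*Proof.* Every possible step from a pair in $\mathcal N_j$ ends in $\mathcal N_{j+1}$. Applying Lemma 4.3 $k$ times, we find $(x^k,s^k)\in\mathcal N_k$ with
$$\Phi(x^k,s^k)\ge\gamma^{2k}\Phi(x^0,s^0).$$
The first statement now follows from (4.2).

For the second we may assume $\langle x^0,s^0\rangle>\varepsilon$. Put $\ell=\log(\langle x^0,s^0\rangle/\varepsilon)/\log\gamma^{-2}$. If $g_k\le\varepsilon$, then $k\ge\ell-3/2$. By Theorem 3.4, $N<\ell+1$. So the integer $N-k$ is less than $5/2$. □

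The problem used in this proof changes from step to step. This is legitimate because Definition 4.1 requires the step to work for every problem. Thus, if neighborhoods are proposed that promise a smaller gap, there are a pair in one of them and a problem for which the step from that pair misses the next neighborhood.

The optimal rate depends on the rank alone, and not on $n$, $m$ or the type of the cone.

**4.5. The classical direction.** The method of [6] uses $d_x+d_s=\mu v^{-1}-v$ and multiplies $\mu$ by $1-\theta$ before each step. For large $r$, no choice of neighborhoods makes it optimal. Indeed, $(1-\gamma^2)\sqrt r\to\sqrt2$, whereas the bound below tends to $\sqrt5-1$.

**Proposition 4.5.** *If this method, with constant $\theta\in(0,1)$, is a full-step method for some choice of neighborhoods, then*
$$\theta\sqrt r\le\sqrt{\frac{5r-1}{r-1}}-1.$$

*Proof.* Put $\rho=r/(r-1)$ and $\bar\theta=1-\theta$. We construct a sequence of possible steps. At iteration $k$, rescale so that $\mu=1$. Then
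$$p=\tfrac12(v^{-1}-v)=\sum_jp_jc_j,$$
and $v+p$ has the eigenvalues $\sqrt{1+p_j^2}$. Let $\delta_k=\|p\|$ and $T_k=\delta_k^2/\rho$. Choose $i$ with $p_i^2\le\delta_k^2/r$, and take the possible step with $q=\delta_kc_i$.

By Lemma 2.2, $\|v^+\|^2=r$, and $(v^+)^2$ has the eigenvalue $1+p_i^2-\delta_k^2\le1-T_k$. Hence $T_k<1$ and
$$\|v^+-(v^+)^{-1}\|^2\ge\frac{T_k^2}{1-T_k}.$$
The update of $\mu$ divides $v^+$ by $\sqrt{\bar\theta}$. Using $\|v^+\|^2=r$, as in [6, Lemma 3.7], we get
$$4\delta_{k+1}^2=\frac{\theta^2r}{\bar\theta}+\bar\theta\,\|v^+-(v^+)^{-1}\|^2.$$
With $u=1-T_k\in(0,1]$ it follows that
$$4\delta_{k+1}^2-4\delta_k^2\ge\frac{\theta^2r}{\bar\theta}-4\rho-2\bar\theta+(4\rho+\bar\theta)u+\frac{\bar\theta}u\ge\frac{\theta^2r}{\bar\theta}-\Big(\sqrt{4\rho+\bar\theta}-\sqrt{\bar\theta}\Big)^2.$$
Since $\delta_k^2<\rho$ for all $k$, the last expression cannot be positive. Therefore
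$$\theta\sqrt r\le\sqrt{\bar\theta^2+4\rho\bar\theta}-\bar\theta\le\sqrt{1+4\rho}-1,$$
because the middle expression is increasing in $\bar\theta$. □

**4.6. Line searches.** Definition 4.1 excludes step lengths that are chosen after the direction is known. For those we have a weaker bound.

**Proposition 4.6.** *Let $r>16$, let $x,s\in\operatorname{int}\mathcal K$, and let a regular equation be given. Then there is a possible step such that every $\alpha\ge0$ with $x+\alpha\Delta x\in\mathcal K$ and $s+\alpha\Delta s\in\mathcal K$ satisfies*
$$\langle x+\alpha\Delta x,\ s+\alpha\Delta s\rangle\ge\Big(1-\frac2{\sqrt r-2}\Big)\langle x,s\rangle.$$

*Proof.* The left-hand side equals $\|v\|^2+2\alpha\langle v,p\rangle$. Write $v=\sum_jv_jc_j$. In case (II) of Lemma 4.2, take $p=\beta c_1$ with $\beta\ge0$; then the gap does not decrease. In case (I) with $p^0=0$, the step is zero.

In the remaining case put $\zeta=1/(\sqrt r-2)$ and $\pi_j=|\langle p^0,c_j\rangle|/\|p^0\|$. The vector with entries $v_j/\|v\|+2\zeta\pi_j$ has norm at most $1+2\zeta=\zeta\sqrt r$. So for some $i$,
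$$0<v_i/\|v\|\le\zeta(1-2\pi_i).\tag{4.4}$$
Take $q=\beta c_i$, with $\beta\in\{\beta_-,\beta_+\}$ such that $\beta\langle Mc_i,c_i\rangle\le0$. From $|\beta|=\|p^0+\beta Mc_i\|$ we get $\|p^0\|\le2|\beta|$. Hence
$$\langle p,c_i\rangle\le\langle p^0,c_i\rangle\le2\pi_i|\beta|.$$
Feasibility implies $\langle v+\alpha p\pm\alpha q,\ c_i\rangle\ge0$, and thus $\alpha|\beta|(1-2\pi_i)\le v_i$. By (4.4), $\alpha\|p\|=\alpha|\beta|\le\zeta\|v\|$. Therefore $2\alpha\langle v,p\rangle\ge-2\zeta\|v\|^2$. □

Applying this at each iteration shows that a line search can improve the guaranteed iteration bound by at most a factor $\sqrt2+o(1)$ as $r\to\infty$.

## 5. Extension to hyperbolicity cones.

Bounds of order $\sqrt\vartheta\log(1/\varepsilon)$ are known for nonsymmetric cones with barrier parameter $\vartheta$; see [9, 10, 14, 15]. In this section we show that for a large class of such cones the exact rate of Theorem 3.4 survives.

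**5.1. Barriers with negative curvature.** Let $\mathcal K$ now be any closed, pointed convex cone with nonempty interior, and require $s\in\mathcal K^*$ in (CD). Let $F$ be a $\vartheta$-logarithmically homogeneous self-concordant barrier for $\mathcal K$, with $\vartheta\ge2$. Write $\langle u,u'\rangle_w=\langle F''(w)u,u'\rangle$.

We use the following facts from [11], valid for $w\in\operatorname{int}\mathcal K$:
$$F''(w)w=-F'(w)\in\operatorname{int}\mathcal K^*,\qquad\|w\|_w^2=\vartheta,$$
$$\|q\|_w<1\ \Longrightarrow\ w+q\in\operatorname{int}\mathcal K,\quad F''(w)(w-q)\in\operatorname{int}\mathcal K^*.\tag{5.1}$$

We assume that $F$ has *negative curvature* [13]: for every $k\in\mathcal K$ the function $u\mapsto-\langle F'(u),k\rangle$ is convex on $\operatorname{int}\mathcal K$. Güler [7] proved that if $\mathcal K$ is the pointed hyperbolicity cone of a polynomial $f$ of degree $\vartheta$, positive on $\operatorname{int}\mathcal K$, then $F=-\log f$ has all these properties.

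For $x\in\operatorname{int}\mathcal K$ and $s\in\operatorname{int}\mathcal K^*$ consider the convex function
$$\psi_{x,s}(u):=\langle s,u\rangle-\langle F'(u),x\rangle.$$
Both terms are positive. The first tends to infinity with $\|u\|$, and the second does so at the boundary of $\mathcal K$. Hence a minimizer $w$ exists. This is the scaling point of [10, 13]. It satisfies
$$s=F''(w)x,\qquad\psi_{x,s}(w)=2\langle s,w\rangle.\tag{5.2}$$

**5.2. Analysis of the step.** The following lemma replaces the spectral argument in Lemma 3.2.

**Lemma 5.1.** *Let $w\in\operatorname{int}\mathcal K$ and $\|q\|_w^2=1-\xi^2$, with $0<\xi\le1$. Put $x^+=w+q$ and $s^+=F''(w)(w-q)$. Then*
$$\psi_{x^+,s^+}(u)\ge2(\vartheta-1+\xi)\qquad\text{for all }u\in\operatorname{int}\mathcal K.$$

*Proof.* Put $\tilde u=-F''(w)^{-1}F'(u)$, so that $\langle u,\tilde u\rangle_w=\vartheta$. Let $l=u+\tilde u-2w$ and $D=\langle l,w\rangle_w$. By negative curvature,
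$$F''(w)l=-F'(u)+F'(w)+F''(w)(u-w)\in\mathcal K^*.$$
By (5.1), this implies $\langle l,w-u'\rangle_w\ge0$ whenever $\|u'\|_w\le1$. Hence $\|l\|_w\le D$. It follows that
$$\|u-\tilde u\|_w^2=\|2w+l\|_w^2-4\vartheta=4D+\|l\|_w^2\le(D+2)^2-4.$$
Therefore
$$\psi_{x^+,s^+}(u)=\langle w-q,u\rangle_w+\langle w+q,\tilde u\rangle_w\ge2\vartheta+D-\sqrt{1-\xi^2}\sqrt{(D+2)^2-4}.$$
By the Cauchy-Schwarz inequality,
$$\sqrt{1-\xi^2}\sqrt{(D+2)^2-4}+2\xi\le D+2.$$
Combining the last two inequalities proves the lemma. □

**5.3. Iteration bound.** Define $z$, $\gamma$ and $\tau$ by (2.1) and (3.4), with $\vartheta$ in place of $r$. Put
$$\sigma(x,s)^2:=\vartheta-\frac{\langle s,w\rangle^2}{\langle x,s\rangle}.$$
This quantity vanishes on the central path $s=-\mu F'(x)$, where one can take $w=x/\sqrt\mu$. Replace (3.2) by
$$\Delta x+F''(w)^{-1}\Delta s=2(tw-x),\qquad t=\frac{(1+\gamma^2)\langle x,s\rangle}{2\langle s,w\rangle}.\tag{5.3}$$

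**Theorem 5.2.** *Let $F$ be a $\vartheta$-logarithmically homogeneous self-concordant barrier with negative curvature, and $\vartheta\ge2$. Then Theorem 3.4 holds for the step (5.3), with $\vartheta$ in place of $r$.*

*Proof.* Use the inner product $\langle\cdot,\cdot\rangle_w$, and put
$$e=w,\qquad v=x,\qquad d_x=\Delta x,\qquad d_s=F''(w)^{-1}\Delta s.$$
By (5.2), $\|e\|_w^2=\vartheta$, $\langle e,v\rangle_w=\langle s,w\rangle$ and $\|v\|_w^2=\langle x,s\rangle$. Moreover, $d_x$ and $d_s$ are orthogonal and sum to $2(te-v)$.

The proof of Lemma 3.1 uses nothing else, when $\operatorname{tr}(v)$ is read as $\langle e,v\rangle_w$. So the gap is multiplied by $\gamma^2$, and
$$x^+=tw+q,\qquad s^+=F''(w)(tw-q),\qquad\|q\|_w^2=t^2(1-\xi^2),$$
with $\xi\in[1/z,1]$. By (5.1) the new pair is strictly feasible.

Let $w^+$ be its scaling point. Lemma 5.1, applied to $q/t$, and (5.2) give
$$\langle s^+,w^+\rangle\ge t(\vartheta-1+\xi).$$
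This is the estimate of Lemma 3.2. The proofs of Lemmas 3.3 and 2.3(i) are purely numerical and apply without change. □

The orthant $\mathbb R^r_+$ is a hyperbolicity cone of degree $r$. So by Theorem 4.4, $\gamma^2$ is also the best factor that full-step methods can guarantee for all pointed hyperbolicity cones of degree $r$.

Theorem 5.2 counts linear systems involving $A$. Finding $w$ is a convex minimization problem that does not involve $A$, and its cost is not included.

## 6. Concluding remarks.

Within Definition 4.1 the search for better directions and proximity measures is settled. On every symmetric cone of rank $r\ge2$ the optimal rate is $\gamma^2$, and a full NT-step attains it. Any further gain must come from outside that definition.

There are several candidates. One is to use the fact that consecutive steps belong to the same problem, which a neighborhood of the current pair does not record. Another is a line search, for which our results place the optimal asymptotic constant $C$ between $1/2$ and $1/\sqrt2$. A third is to solve for several right-hand sides with one matrix, as dynamic updates of the barrier parameter do. Our lower bounds do not cover this case, nor the infeasible method of [6].

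Finally, Definition 4.1 makes sense for every pointed closed convex cone with nonempty interior, and does not mention a barrier. It would be interesting to know how the resulting optimal rate is related to the optimal barrier parameter in general.
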